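# Project and Remember: Lower Bounds for Metric Constrained Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Project and Forget optimizes over the metrics on a graph by projecting onto a list of cycle inequalities and discarding those whose multipliers vanish. It is known to converge linearly and to discard every inactive constraint eventually. We determine how weak these guarantees can be on least squares metric nearness, one of the problems the method was designed for.

First, we construct weighted instances with $O(m)$ edges and $O(m)$ active constraints on which the method remembers $2^m$ constraints at once. The same instance works for every fixed order of projection, for oldest first and newest first, and with high probability for random reshuffling. Second, for unweighted metric nearness on $n$ points, we prove that the worst-case asymptotic rate is $1-2^{-\Theta(n^2)}$, however the projections are ordered. Both lower bounds are optimal up to the constant in the exponent.

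## 1 Introduction

Fitting a metric to dissimilarity data is a convex problem with far more constraints than variables. Projection methods handle these constraints one at a time (Brickell et al., 2008; Veldt et al., 2018). Sonthalia and Gilbert (2022) scaled this approach up with Project and Forget. Their method finds violated cycle inequalities by shortest paths and keeps a constraint only while its multiplier is positive. They prove linear convergence and eventual removal of inactive constraints. In their experiments the list soon becomes small and the error then falls quickly. Their theorems give no polynomial bound on the length of the list, and their rate depends on an unquantified geometric constant.

One line of earlier work studies the underlying iteration of Hildreth (1957). Linear rates for polyhedra are due to Iusem and De Pierro (1990) and Deutsch and Hundal (1994), and Wang and Pong (2023) treat more general sets. Bauschke et al. (2020) exhibit arbitrarily long stalling. Slow linear rates are easy to produce if one may choose nearly parallel constraints. In metric nearness, however, the polyhedron is prescribed. It even satisfies an error bound polynomial in $n$ (Sonthalia and Gilbert, 2022, Proposition 2).

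A second line proves exponential lower bounds for active set methods (De Loera et al., 2020; Bach et al., 2025). These bounds count iterations, and the working set stays small throughout.

A third line concerns the memory of Frank–Wolfe methods. There the stored set is bounded a priori only by the numbers of iterations and vertices, and Beck and Shtern (2017) and Wirth et al. (2024) add pivoting steps to control it. We know of no earlier example in which Project and Forget stores superpolynomially many constraints, and no earlier determination of its worst-case rate on the metric cone.

We prove the following.

1. On a graph with edge set $E$, the list can contain $2^{\Omega(|E|)}$ constraints, although only $O(|E|)$ are active at the optimum (Theorem 1).
2. On the complete graph with unit weights, the rate can be as slow as $1-2^{-\Omega(n^2)}$. This holds for every order of projection, at a nondegenerate optimum (Theorem 2).
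3. On the complete graph with unit weights, the asymptotic rate is never worse than $1-2^{-O(n^2)}$ (Theorem 3).

## 2 Preliminaries

### 2.1 Metric Nearness

Let $G=(V,E)$ be a simple graph. A *cycle inequality* $c=(e,P)$ consists of an edge $e$ and another path $P$ joining its ends. It reads $a_c\cdot x\le0$, where $a_c=\mathbf 1_e-\mathbf 1_P$. The cone $\mathrm{MET}(G)$ consists of the nonnegative vectors that satisfy all cycle inequalities. Given an input $w\in\mathbb R^E$, the problem is

$$\text{minimize }\ \frac12\sum_{e\in E}\frac{(x_e-w_e)^2}{\mu_e}\qquad\text{subject to }\ x\in\mathrm{MET}(G).$$

We call $1/\mu_e>0$ the *weight* of $e$ and $\mu_e$ its *mobility*. The optimum is $x^*$, and $c$ is *active* if $a_c\cdot x^*=0$. Nonnegativity plays no role below. It is implied on $K_n$ for $n\ge3$, and all lengths stay positive in our constructions. Unmarked norms are Euclidean.

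### 2.2 Projections

The method maintains multipliers $z\ge0$ and the point given by

$$x_e=w_e-\mu_e\sum_c z_c\,a_c(e).\tag{2.1}$$

A *projection onto $c$* replaces $z_c$ by $\max\{0,\ z_c+a_c\cdot x/\sum_{e\in c}\mu_e\}$, where the sum runs over the cycle. Afterwards $c$ is *settled*: $a_c\cdot x\le0$, with equality if $z_c>0$. We use the following standard fact.

**Lemma 1.** *With unit weights, suppose a projection onto $c$ moves $x$ to $x'$. If $a_c\cdot p=0$, then $\|x-x'\|^2\le\|x-p\|^2-\|x'-p\|^2$.*

*Proof.* Write $x-x'=\theta a_c$. The right side minus the left side is $2\theta\,a_c\cdot x'$. Either $a_c\cdot x'=0$, or the multiplier became zero, in which case $\theta\le0$ and $a_c\cdot x'\le0$. ∎

### 2.3 The Algorithm

We study Algorithms 1–3 of Sonthalia and Gilbert (2022). Start with $z=0$ and an empty list. Iteration $k=1,2,\dots$ has three phases.

1. **Oracle.** For each edge $e$ with a violated inequality $(e,P)$, add a most violated one to the list. Thus $P$ is a shortest simple path.
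2. **Project.** Project once onto each constraint on the list.
3. **Forget.** Delete the constraints whose multipliers are zero.

The state after iteration $k$ is $x^k,z^k$. Ties in the oracle are broken arbitrarily. The algorithm leaves the order of the second phase open, and we name four rules.

- **Fixed:** follow an arbitrary total order on all cycle inequalities, such as a lexicographic or hash order.
- **Oldest first** and **newest first:** sort by the iteration in which each constraint last entered the list.
- **Random:** draw an independent uniform order in each iteration.

## 3 Project and Forget: Size of the List

### 3.1 Why Forgetting Fails

Join two terminals by a very mobile edge and by a chain of $m$ diamonds. The chain has $2^m$ routes, indexed by $\sigma\in\{\pm1\}^m$. Suppose that route $\sigma$ has length $-\sigma\cdot y(s)$ at time $s$, up to a common constant. A projection sets the mobile edge to the length of a route. So if $\sigma$ is projected just after $\rho$, its multiplier grows at a speed proportional to $(\sigma-\rho)\cdot y(s)$.

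Now let $Y=\int y$ move inside a slowly shrinking cube and visit its corners. After $Y$ visits the corner $-r\sigma$, the quantity $(\sigma-\rho)\cdot(Y+r\sigma)$ stays positive for *every* $\rho\ne\sigma$. This is what keeps $\sigma$ on the list.

The rest of the graph makes the algorithm generate $y$ itself. Two constraints act as a slow clock, and $O(m)$ others evaluate a circuit on its reading. Simulating a circuit by a quadratic program with geometrically separated weights is an idea used by Fearnley et al. (2024). Producing exponentially many oscillations by folding is familiar from Telgarsky (2016).

### 3.2 Memory Analysis

**Theorem 1.** *For every $m\ge2$ there is an instance with $O(m)$ edges and $O(m)$ active constraints that has the following properties. Its inputs are positive rationals of $O(m)$ bits, and its weights are positive integers of $O(m^2)$ bits. Under every fixed order, oldest first, and newest first, there is an iteration $k\le2^{O(m)}$ after which*

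1. *the list contains $2^m$ constraints with multipliers at least $1$, at most one of which is active; and*
2. $\|x^k-x^*\|_\infty\ge1/2$.

*Under the random order, this holds with probability at least $1-2^{-m}$.*

A graph has at most $|E|2^{|E|}$ cycle inequalities, so the worst-case length of the list is $2^{\Theta(|E|)}$. The lower bounds on the multipliers and the error show that the effect occurs at scales visible with $O(m)$ bits.

## 4 Project and Forget: Rate of Convergence

### 4.1 An Ill-Conditioned Face

We build a face of $\mathrm{MET}(K_n)$ whose tight triangles form a telescope, with each level wrapping twice around the previous one. Newman (2018), following Speyer, used such telescopes to obtain large torsion, and packed them onto few vertices. Black et al. (2023) gave complexes with exponentially small spectral gap.

Two further things are needed here. The packed triangles must be exactly the tight inequalities of a metric. The algorithm, started at $z=0$, must also enter the slow direction and stay there under every order. A quadratic penalty achieves the first. For the second we use the choices made by the oracle.

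### 4.2 Convergence Analysis

In the next two theorems the order is arbitrary and may be chosen adaptively in each iteration.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all integers $n,\ell$ with $C\le\ell\le cn^2$, there is an input on $K_n$ with unit weights on which every run satisfies*

$$\|x^k-x^*\|\ \ge\ c\,2^{-\ell}\exp(-Ck\,4^{-\ell})\qquad\text{for all }k\ge1.$$

*The entries of the input are positive rationals of magnitude $O(\ell)$ with $O(\ell)$ bits. There are $O(\ell)$ active constraints. They are linearly independent and have positive optimal multipliers.*

**Theorem 3.** *For every input on $K_n$ with unit weights and $n\ge3$, every run satisfies, for all sufficiently large $k$,*

$$\|x^k-x^*\|\le\Big(1-3^{-\binom n2}n^{-O(n)}\Big)\|x^{k-1}-x^*\|.$$

Hence the worst-case asymptotic rate is $1-2^{-\Theta(n^2)}$. Taking $2^{-\ell}$ to be a large constant multiple of $\epsilon$ also shows that accuracy $\epsilon$ can require $\Omega(\epsilon^{-2})$ iterations on only $O(\sqrt{\log(1/\epsilon)})$ points.

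**Remark 1.** Remark 3 of Sonthalia and Gilbert (2022) bounds the rate by $F/(F+1)$, where $F$ counts the active constraints. This omits the geometric constant that appears in their proof. Theorem 2 shows that no bound of the form $1-1/\mathrm{poly}(F,n)$ holds.

## 5 Conclusion and Future Work

Neither the memory nor the rate of Project and Forget admits a polynomial guarantee on metric nearness. The two obstacles are different. In Theorem 1 almost everything remembered is inactive, while in Theorem 2 no inactive constraint ever enters the list.

Theorem 1 uses widely spread weights and does not cover every adaptive order. We leave open whether exponential memory occurs with unit weights, and whether some adaptive order always avoids it. Adding Carathéodory pivots, as has been done for Frank–Wolfe methods, is the natural way to bound the list.

## 6 Proofs

Notation is local to each subsection.

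### 6.1 Proof of Theorem 1

Steps 1 and 2 construct the instance. Steps 3–5 show that the algorithm generates the signal $y$. Step 6 shows that all routes are remembered, and Step 7 examines the optimum. Put

$$N=2^m,\qquad S=N^2,\qquad \epsilon=\frac1{16S},\qquad\gamma=\epsilon^3,\qquad R=2m.$$

**Step 1. The signal.**

Let $\tau_p(s)=\operatorname{dist}(s,p\mathbb Z)$ and $\operatorname{clip}(u,v)=\max\{-v,\min\{u,v\}\}$. For $0\le s\le S+\frac18$, $1\le i\le m$ and $b\in\{1,2\}$, define

$$\begin{aligned}
g_i(s)&=\tau_{2^{i+1}}(s)-2^{i-1},\\
\psi_b(s)&=\max\Big\{0,\ \min\Big\{\tfrac18-\epsilon\big(s-\tau_1(s)\big),\ \tfrac18-\tau_1\big(s-\tfrac{2b-1}8\big)\Big\}\Big\},\\
y_i(s)&=\operatorname{clip}(g_i,\psi_2)-\operatorname{clip}(g_i,\psi_1).
\end{aligned}$$

The function $g_i$ changes sign exactly at the odd multiples of $2^{i-1}$, and $|g_i|\ge\tau_1$. Let $\sigma^j$ be the sign vector of $(g_1,\dots,g_m)$ on the *slot* $(j,j+1)$.

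Divide the first $S$ slots into $N$ consecutive blocks of $N$ slots. Each block shows every sign vector. Indeed, if the smallest dyadic interval containing two of its slots has length $2^i$, then $g_i$ has opposite signs on them.

In slot $j$, the functions $\psi_1,\psi_2$ are tents on $[j,j+\frac14]$ and $[j+\frac14,j+\frac12]$, cut off at height $\frac18-\epsilon j\ge\frac1{16}$. Both are at most $\tau_1$, so $y=(\psi_2-\psi_1)\sigma^j$ there. Hence each $y_i$ is $1$-Lipschitz, $|y_i|\le\frac18$, and $|y_i(S+\frac18)|=\frac1{16}$.

For $0\le j<S$, put $b_j=j+\frac14+\epsilon$. We claim that

$$\sigma^j_i\,y_i(s)\ge\epsilon\qquad\text{for }b_j\le s\le j+\tfrac38,\tag{6.1}$$

$$\sigma^j_i\int_{b_j}^s y_i\ \ge\ \gamma\,(s-b_j)\qquad\text{for }b_j\le s\le S+\tfrac18.\tag{6.2}$$

The first is immediate and gives the second for $s\le j+\frac38$. Each tent in slot $j$ has area $r_j=\frac1{64}-\epsilon^2j^2$. For $j+\frac38\le s\le j+1$, the left side of (6.2) is at least $r_j/2-\epsilon^2/2$. For $s\ge j+1$, it is at least $r_j-\epsilon^2/2-r_{j+1}$, since complete slots contribute zero. Both bounds are at least $\epsilon^2/2\ge\gamma S$.

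The vector $y(s)$, with $s=\min\{t/\epsilon,\ S+\frac18\}$, can be computed from $t\ge0$ using $O(m)$ constants, additions, negations and maxima. First clip $t$ to obtain $\epsilon s$, and double repeatedly to obtain $s$. Then use

$$\tau_{4S}(u)=|u|\ \ (|u|\le2S),\qquad\tau_p=\min\{\tau_{2p},\,p-\tau_{2p}\},\qquad\epsilon\tau_1(s)=\tau_\epsilon(\epsilon s).$$

**Step 2. The instance.**

*The circuit.* Rewrite this computation using a source $u_0=-t$ and gates

$$u_j=\max\Big\{\beta_j,\ \alpha_j-\sum_{i\in\mathrm{in}(j)}u_i\Big\},$$

each with one or two earlier inputs. On a bounded range $0\le t\le D$, a sufficiently negative $\beta_j$ gives a negation or a negated sum, and a sufficiently negative $\alpha_j$ gives a constant. Maxima follow from $\max\{u,v\}=u+\max\{0,v-u\}$. The wiring does not depend on $D$, and the constants have magnitude at most $2^{O(m)}D$.

Let the $2m$ outputs $\pm y_i$ be negation gates that feed no other gate. Insert two negations on every wire. The last two gates leading to each output, counting the output itself, are negations with values in $[-\frac18,\frac18]$. Give them $\alpha=0$ and $\beta=-1$.

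Let $\Gamma$ be the undirected wiring graph with all outputs identified. No wire joined two outputs, and every wire has become a path of three edges. So $\Gamma$ has girth at least six. Number the gates $1,\dots,J$ in topological order, where $2m\le J=O(m)$, and set

$$\eta=8^{-J}\gamma,\qquad\delta=\epsilon\eta,\qquad T=3S/\eta,\qquad D=10RT,\qquad\kappa=D/\delta.$$

*The graph.* We assign integer *nominal lengths* $\bar x$. There are two disjoint *reservoirs*. Each has two terminals, joined by a *long edge*, by a two-edge path $\pi_0$ called the *anchor*, and by paths called *routes*.

- The *clock* has one route, with two edges. Its long edge has nominal length $2$, and its other edges have nominal length $1$.
- The routes of the *recorder* run through a chain of $m$ diamonds, that is, $4$-cycles of unit edges traversed between opposite corners. Route $\sigma$ takes side $\sigma_i$ of diamond $i$. The anchor edges have nominal length $m$, and the long edge has nominal length $2m$.

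Each $u_j$ is assigned a unit edge $p_jq_j$, its *carrier*. The source is carried by the first anchor edge of the clock. The output $\mp y_i$ is carried by an edge on side $\pm$ of diamond $i$. Every other gate gets a new isolated edge.

For a gate $j$ with inputs $i,i'$, add *connectors* $q_ip_j$ and $q_jp_{i'}$ of nominal length $10m$, and let $P_j=p_iq_ip_jq_jp_{i'}q_{i'}$. If it has only the input $i$, add only the first connector and let $P_j=p_iq_ip_jq_j$. Join the ends of $P_j$ by a new *long edge* with the nominal length of $P_j$.

The *designated* constraints compare each gate's long edge with $P_j$, and each reservoir's long edge with its anchor and its routes. They are tight at $\bar x$. We identify a reservoir constraint with its path.

**Lemma 2.** *Every other cycle inequality has slack at least $1$ at $\bar x$.*

*Proof.* Let $G_0$ be the graph without the long edges. Contracting the reservoirs and carriers turns $G_0$ into $\Gamma$. By the girth of $\Gamma$, a walk between the ends of $P_j$ either uses the same connectors as $P_j$ or uses more connectors. It follows that $P_j$ is the unique shortest such walk. Likewise, every edge of $G_0$ is the unique shortest walk between its ends. The shortest walks between the terminals of a reservoir are its anchor and its routes.

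Suppose $(e,P)$ has nonpositive slack. Replace each long edge in $P$ by one of its designated paths. This gives a walk in $G_0$ with the same length and at least two edges. So $e$ is long, and the walk is a designated path of $e$.

No designated path contains one that belongs to another long edge. Indeed, connectors are private to their gates, and a gate path has at most one edge in each reservoir. Thus no replacement took place, and $(e,P)$ is designated. Integrality finishes the proof. ∎

*The input.* Put $w=\Lambda\bar x+\omega$, with $\omega$ and the mobilities as follows.

| Edge | $\omega_e$ | $\mu_e$ |
|---|---|---|
| carrier of gate $j$ | $\beta_j$ | $K^{j+1}$ |
| long edge of gate $j$ | $\alpha_j$ | $1$ |
| first anchor edge | $-D$ | $K$ (clock), $K^{J+2}$ (recorder) |
| second anchor edge | $D-R$ | $1$ |
| long edge of a reservoir | $(\kappa+1)D-R$ | $\kappa K$ (clock), $\kappa K^{J+2}$ (recorder) |
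| any other edge | $0$ | $1$ |

With $Q=\|\omega\|_1$, choose integers $\Lambda>|E|(|E|+1)Q$ and $K\ge|E|^2Q/\delta$, both of size $2^{O(m)}$.

**Step 3. Loads.**

Write $\xi=x-\Lambda\bar x$, and let $\xi(P)$ be its sum along a path $P$. The *owner* of a gate constraint is that gate's carrier. The owner of a reservoir constraint is its long edge. The *load* $\zeta_c$ is $z_c$ times the mobility of the owner, which is the most mobile edge of the cycle.

Suppose only designated constraints have been used so far. Each edge has the same sign in all of them, so raising a multiplier never raises any designated $a_c\cdot x$. If a projection leaves $z_c>0$, then

$$0=a_c\cdot\xi\le a_c\cdot\omega-\sum_{c'}\zeta_{c'},\tag{6.3}$$

where $c'$ ranges over the constraints with the same long edge as $c$. All other projections can only lower loads. Hence the total load on a long edge is always at most $\max\{0,\max_c a_c\cdot\omega\}\le Q$, where $c$ ranges over its constraints.

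This gives $|\xi_e|\le(|E|+1)Q$ for every edge. By Lemma 2 and the choice of $\Lambda$, all lengths are positive and all other constraints are strictly satisfied. By induction, the oracle returns only designated constraints.

In each reservoir define $t=D-\zeta_{\pi_0}/\kappa$. For the anchor, the first anchor edge contributes a further $-\zeta_{\pi_0}/\kappa$ to the right side of (6.3). Since $a_{\pi_0}\cdot\omega=(\kappa+1)D$, we get $0\le t\le D$.

Apart from the first anchor edge in the anchor constraint, a non-owner has at most $1/K$ times the mobility of the owner. So (2.1) gives

$$\xi_e\approx\begin{cases}\beta_j+\zeta_j&\text{on the carrier of gate }j,\\ -t&\text{on a first anchor edge},\\ \omega_e-(\text{total load on }e)&\text{on the long edge of a reservoir},\\ \omega_e&\text{otherwise.}\end{cases}\tag{6.4}$$

The absolute errors sum to at most $|E|^2Q/K\le\delta$, and the third line is exact. In particular, a reservoir projection raises the load of its path by exactly the drop in $\xi_h$, where $h$ is the long edge of that reservoir.

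An output gate has $a_c\cdot\omega=2$, so its value $\beta_j+\zeta_j$ lies in $[-1,1]$. Consequently, at all times and in both reservoirs,

$$|\xi(\sigma)|<R\ \text{ for every route }\sigma,\qquad\xi_h\ge-R,\qquad|\xi(\pi_0)-(D-R-t)|\le\delta.\tag{6.5}$$

**Step 4. The clock.**

Call a projection onto an anchor a *tick* if the previous projection in that reservoir was onto a route.

**Lemma 3.** *In each reservoir, the first oracle call returns the anchor. From its first projection through iteration $T$, the anchor has positive load, $\xi(\pi_0)\ge D/2$, $t\le\frac38$, and $|t-\delta\nu|\le\delta$, where $\nu$ counts the ticks so far.*

*Proof.* Initially $\xi(\pi_0)=-R$, so the anchor is violated and is strictly shortest. By (6.4), its first projection gives $0\le\kappa t\le\delta$.

A later anchor projection changes $\kappa t$ by $\xi_h^{\rm new}-\xi_h^{\rm old}$, which is at most $D+1$ by (6.5). Thus $t\le2TD/\kappa=\frac38$. The load therefore stays positive, and each anchor projection leaves

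$$\xi_h=\xi(\pi_0)\in[D-R-2,\ D-R+1].$$

At a tick we have $|\xi_h^{\rm old}|\le R$, so $\kappa t$ changes by $D$ with error at most $3R$. At any other later anchor projection it changes by at most $3$. Summing gives $|\kappa t-D\nu|\le3RT\le D$. ∎

We also need the following observation.

> $(\ast)$ At the oracle call of iteration $k$, where $2\le k\le T$, some path $\rho$ of the reservoir is on the list such that $\xi_h$ is at least the value of $\xi(\rho)$ just after its latest projection.

To see this, take the reservoir's last projection in iteration $k-1$ that left a positive load. The later ones only raised $\xi_h$.

If the anchor is the only listed path, $(\ast)$ gives $\xi_h\ge D/2>R$, and the oracle returns a route. So every iteration from the second on projects onto a route, and any two consecutive such iterations contain a tick. Under the three deterministic rules, the clock's two constraints keep their relative order. The clock then ticks in every iteration from the third on.

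Let $s_k$ be $\eta$ times the number of clock ticks in the first $k$ iterations. Let $k^*$ be the first iteration with $s_{k^*}=S$. Then $k^*\le2S/\eta+1\le T$. From now on, $t$ refers to the clock and $h$ to the recorder.

**Step 5. The algorithm evaluates the circuit.**

**Lemma 4.** *If $J+3\le k\le k^*$, then throughout iterations $k-1$ and $k$, every recorder route satisfies $|\xi(\sigma)+\sigma\cdot y(s_k)|\le\gamma/2$.*

*Proof.* Put $\hat u_0=-t$ and $\hat u_j=\beta_j+\zeta_j$. Whenever gate $j$ is settled, (6.4) gives

$$\Big|\hat u_j-\max\Big\{\beta_j,\ \alpha_j-\sum_{i\in\mathrm{in}(j)}\hat u_i\Big\}\Big|\le\delta.\tag{6.6}$$

In every iteration the gate is settled just after its projection or, if it is not projected, at the oracle call. So the current value of $\hat u_j$ is its value at a settled moment of the current or the previous iteration.

Let $u_j(t_0)$ be the exact value of gate $j$ at $t_0\in[0,D]$. Induction on $j$ now gives the following. If $|t-t_0|\le\Delta$ throughout iterations $k-j,\dots,k$, then throughout iteration $k$,

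$$|\hat u_j-u_j(t_0)|\le2^j(\Delta+\delta)-\delta.$$

For $k\ge J+2$, Lemma 3 allows $t_0=\epsilon s_k$ and $\Delta=(J+2)\delta$. The error along a route is then at most $m2^J(J+3)\delta\le\epsilon\gamma$. Apply this to both $k-1$ and $k$. Replacing $s_{k-1}$ by $s_k$ costs at most $m\eta$, and $\epsilon\gamma+m\eta\le\gamma/2$. ∎

Suppose that $s_k\in[b_j,j+\frac38]$ with $j<S$, and let $\sigma=\sigma^j$. By (6.1), we have $(\sigma-\rho)\cdot y(s_k)\ge2\epsilon>\gamma$ for every other route $\rho$. By Lemmas 3 and 4, $\sigma$ is strictly shortest at the oracle call. If it is not already listed, $(\ast)$ and the same lemmas show that it is violated. Hence

$$s_k\in[b_j,\,j+\tfrac38]\quad\Longrightarrow\quad\sigma^j\text{ is projected in iteration }k.\tag{6.7}$$

**Step 6. Every route has load at least $1$ after iteration $k^*$.**

Under a deterministic rule, call the iteration $k_0$ with $s_{k_0}=b_j$ a *presentation* of $\sigma=\sigma^j$. Let $k_0\le k_1\le k^*$. By (6.2) and the Lipschitz bound,

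$$\sum_{k=k_0}^{k_1}\sigma_iy_i(s_k)\ge(\gamma-\eta)(k_1-k_0+1)\qquad\text{for every }i.$$

Since $(\sigma-\rho)\cdot y=2\sum_{i:\rho_i\ne\sigma_i}\sigma_iy_i$, Lemma 4 yields

$$\sum_{k=k_0}^{k_1}\big(\xi(\rho)-\xi(\sigma)\big)\ \ge\ \frac\gamma2\,(k_1-k_0+1)\tag{6.8}$$

for every route $\rho\ne\sigma$. The two values in the $k$th term may be taken at any moments of iterations $k-1$ and $k$. The bound also holds for $\rho=\pi_0$, by Lemma 3. Its right side is positive, and for $k_1=k^*$ it is at least $\gamma/(4\eta)\ge1$.

**Case 1: a fixed order.** List the recorder's paths cyclically in this order, starting from the anchor, as $\pi_0,\pi_1,\dots,\pi_N$. We show by induction on $q$ that $\pi_q$ has positive load from its presentation in the $q$th block through iteration $k^*$.

During this period $\pi_{q-1}$ already has positive load. So whenever $\pi_q$ is projected, the previous recorder projection was onto $\pi_{q-1}$ and left $\xi_h=\xi(\pi_{q-1})$. The projection onto $\pi_q$ leaves $\xi_h\le\xi(\pi_q)$. Its load therefore changes by at least $\xi(\pi_{q-1})-\xi(\pi_q)$.

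By (6.7), $\pi_q$ is projected at its presentation. By (6.8), it is not forgotten from then through iteration $k^*$, and it ends with load at least $1$.

**Case 2: oldest first.** Let $\sigma$ be presented at $k_0$, and suppose it has stayed on the list up to its projection in iteration $k_1$. Let $\rho$ be the last recorder path ahead of $\sigma$ that has positive load after iteration $k_1$. It exists because the anchor is oldest. Since $\rho$ is older than $\sigma$, it had positive load after each of the iterations $k_0,\dots,k_1$.

Consider the total load of the recorder paths after $\rho$, up to and including $\sigma$. Paths enter and leave the list with zero load. In each iteration this total changes by the drop in $\xi_h$ across the segment, which is at least $\xi(\rho)-\xi(\sigma)$. After iteration $k_1$ the total equals $\zeta_\sigma$, by the choice of $\rho$. So $\zeta_\sigma$ is at least the right side of (6.8), and induction on $k_1$ finishes the case.

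**Case 3: newest first.** By (6.5), a projection lowers the load of a route by at most $2R$. Suppose that, among the recorder projections, a route comes directly after the anchor even once. It then gains at least $D/2-R$, and it keeps at least $D/2-R-2RT\ge1$ through iteration $k^*$.

Under newest first this happens whenever a route enters, because the anchor was last in the previous iteration. By (6.7), every route enters.

**Case 4: random order.** By (6.7), each route is projected in at least $1/(16\eta)$ iterations up to $k^*$. The list is determined before the order is drawn. So in each iteration in which a route is listed, it directly follows the anchor among the recorder paths with conditional probability at least $1/(N+1)$. One such event suffices, as in Case 3. The probability that some route fails is at most

$$N\exp\Big(-\frac1{16\eta(N+1)}\Big)\le2^{-m}.$$

**Step 7. The optimum.**

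Take an optimal primal–dual pair for the problem with only the designated constraints. All of them are settled, so (6.3) and the bounds of Step 3 hold. The primal point thus satisfies every other constraint strictly, and it equals $x^*$.

At this point $t>1$. Otherwise the clock's anchor would be tight with $\xi(\pi_0)\ge D/2$, and the clock's route would be violated. Hence the exact circuit outputs $\pm y_i(S+\frac18)$. Applying (6.6) as in Lemma 4, with $\Delta=0$, shows that each recorder route has $\xi(\sigma)$ within $\gamma/2$ of $-\sigma\cdot y(S+\frac18)$.

One route is therefore strictly shortest. At most one recorder route is active, and at most $J+4$ constraints are active in all. Since $t\le\frac38$ after iteration $k^*$, (6.4) also gives $\|x^{k^*}-x^*\|_\infty\ge\frac12$.

Finally, divide all mobilities by $\kappa K^{J+2}$. The iterates are unchanged, the weights become integers of $O(m^2)$ bits, and the multipliers of the recorder become its loads. ∎

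### 6.2 Proof of Theorem 2

Put $\varepsilon=2^{-\ell}$. The letter $C$ denotes absolute constants, and $\ell$ is sufficiently large.

**Step 1. The telescope.**

We build a complex on vertex-disjoint levels $0,\dots,\ell$. Level $i$ has a *core cycle* $v^i$, which is a triangle for $i=0$ and a hexagon otherwise. For $i\ge1$ it also has a closed walk $u^i$. Put $u^1=v^1$. For $i\ge2$, add four vertices to level $i$ and put

$$u^i=(v_0,\,p,\,p',\,v_0,\,v_1,\,v_2,\,v_3,\,q,\,q',\,v_3,\,v_4,\,v_5).$$

Indices start at zero and are read modulo the length of the cycle or walk. For $i\ge1$ and each index $j$ of $u^i$, level $i$ has the faces

$$P^i_j=\{v^{i-1}_j,\,v^{i-1}_{j+1},\,u^i_j\}\quad(\text{positive}),\qquad N^i_j=\{u^i_j,\,u^i_{j+1},\,v^{i-1}_{j+1}\}\quad(\text{negative}).$$

The *ears* $\{v_0,p,p'\}$ and $\{v_3,q,q'\}$ are positive faces of their level. The triangle $v^0$ is a negative face of level $0$. Giving $u^i_j$ and $v^i_j$ the colour $j+2(i-\ell)\bmod3$ is consistent, and it gives each face all three colours.

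The definitions give these incidences.

- Every edge lies in exactly one negative face.
- An ear edge, or an edge between levels, lies in exactly one positive face, of the same level as its negative face.
- A core edge of level $i<\ell$ lies in exactly two positive faces, both of level $i+1$.
- An edge of the last hexagon lies in no positive face.

Moreover, *every $3$-cycle is a face*. This is clear within a level. The neighbours of a vertex in the preceding level form one core edge or two opposite hexagon edges, which handles cycles with two vertices in the lower level. For a cycle with two vertices $u_j,u_{j+1}$ in the upper level, one of the two occurs only once in the walk. Its two lower neighbours have different colours, which forces the third vertex to be $v^{i-1}_{j+1}$.

Call an edge *long* if its colours are $1$ and $2$. Each face $c$ defines a triangle inequality that bounds its long edge by the other two. Let $A$ have these normals as rows. Then $\|A\|\le3$ and $|(A^{\mathsf T}d)_e|=|\sum_{c\ni e}d_c|$.

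Put $\phi_c=\pm2^{1-i}$ on the faces of level $i$, with the sign of the face. Then $\|\phi\|\le C$. The vector $A^{\mathsf T}\phi$ is supported on the last hexagon, where its entries have magnitude $2\varepsilon$. Fix the face $c_0=P^1_0$, for which $\phi_{c_0}=1$.

**Lemma 5.** *For every vector $d$, with $\alpha=d_{c_0}$,*

$$\|d-\alpha\phi\|+\varepsilon|\alpha|\le C\|A^{\mathsf T}d\|.$$

*In particular, the rows of $A$ are linearly independent.*

*Proof.* Let $d'=d-\alpha\phi$. Then $d'_{c_0}=0$, and $A^{\mathsf T}d'=A^{\mathsf T}d$ off the last hexagon. Let $b_i$ be the $\ell_1$ norm of $A^{\mathsf T}d$ on the edges of the negative faces of level $i$. Let $m_i$ be the largest $|d'_c|$ on level $i$.

The faces of a level $i\ge1$ are connected through ear edges and edges between levels. Each such edge lies in just two faces, of opposite signs. So the numbers $\operatorname{sign}(\phi_c)\,d'_c$ on level $i$ differ by at most $b_i$. Using one core edge between consecutive levels, we get

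$$m_1\le b_1,\qquad m_0\le2m_1+b_0,\qquad m_i\le\tfrac12m_{i-1}+b_{i-1}+2b_i\quad(i\ge2).$$

Levels have bounded size, so $\|d'\|\le C\|A^{\mathsf T}d\|$. Finally, $|\alpha|\,\|A^{\mathsf T}\phi\|\le\|A^{\mathsf T}d\|+3\|d'\|$. ∎

**Step 2. A metric on $O(\sqrt\ell)$ points.**

Call $p\in\mathbb Z^3$ a *position* if $p_0+p_1+p_2\in\{0,1\}$. Positions that differ by one in a single coordinate are adjacent, and they form the hexagonal lattice. Snaking through its rows gives a simple path $p^0,\dots,p^\ell$ with all coordinates $O(\sqrt\ell)$.

Map a vertex of level $i$ and colour $\chi$ to the point

$$\big(\chi,\ \ p^i_\chi,\ \ p^i\bmod10,\ \ \text{its index within its level}\big).$$

Call $p^i_\chi$ the *coordinate* of this point. There are $O(\sqrt\ell)\le n$ such points, and we add further points to reach $n$. Two vertices with the same image are equal if their positions are at $\ell_\infty$ distance less than $10$.

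Suppose the ends of an edge have coordinates $a,b$. Both of their positions are within $\ell_\infty$ distance $2$ of $(a,b,-a-b)$, with the entries ordered by colour. Hence distinct edges have distinct images.

A triangle of image edges has all three colours. Let its coordinates be $a_0,a_1,a_2$, with sum $\Sigma$. We claim that *it is the image of a face if and only if $\Sigma\in\{0,1\}$*.

A face meets at most two consecutive levels, whose positions differ in one coordinate. So its coordinate triple is one of those positions. Conversely, suppose $\Sigma\in\{0,1\}$. The ends of the three preimage edges then have positions within distance $3$ of $(a_0,a_1,a_2)$. They coincide in pairs and form a $3$-cycle, which is a face.

Let $g(a,b)=2ab+\frac12(a^2-a+b^2-b)$. Its sum over the three edges of an image triangle is $\Sigma(\Sigma-1)$. Put $\Lambda=100(1+\max|g|)=O(\ell)$, with the maximum over image edges, and define

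$$x^*_e=\begin{cases}4\Lambda-10g&\text{on images of long edges},\\2\Lambda+10g&\text{on images of other edges},\\3\Lambda&\text{on all remaining pairs.}\end{cases}$$

The inequality for the long edge of an image triangle has slack $10\Sigma(\Sigma-1)$. This is zero for faces and at least $20$ otherwise.

If $\|x-x^*\|_\infty\le5$, each entry of $x$ is within $\Lambda/10$ of its leading term, so all other cycle inequalities are strict at $x$. Thus $x^*$ is a metric whose tight inequalities are exactly the faces, and

$$\|x-x^*\|_\infty\le5\quad\Longrightarrow\quad\text{only faces can be violated at }x.\tag{6.9}$$

We extend $A$ by zero columns for the remaining pairs.

**Step 3. The input and the first iteration.**

Let $M_c=0$ on positive faces, $M_c=3$ on $N^\ell_4$ and $N^\ell_{10}$, and $M_c=4$ on the other negative faces. Let $\mathbf 1_+$ indicate the positive faces. Define $\tilde z$ by $AA^{\mathsf T}\tilde z=-\lambda\mathbf 1_+$, with $\lambda>0$ so small that $\|\tilde z\|\le\varepsilon^2$. By Cramer's rule and Hadamard's inequality, $O(\ell)$ bits per entry suffice. Put

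$$z^*=M+\phi+\tilde z,\qquad w=x^*+A^{\mathsf T}z^*.$$

Then $z^*>0$, so the KKT conditions show that $x^*$ is optimal. Also $\|w-x^*\|_\infty\le5$.

We claim that the first oracle call returns exactly the negative faces. Consider the three contributions to the violations $Aw=AA^{\mathsf T}z^*$.

- The term $M$ contributes at most $12$ to every face, and exactly $12$ to the negative faces other than $N^\ell_4,N^\ell_{10}$. These two receive $9$. Their long edges lie on the last hexagon, so no face competes with them.
- The term $\phi$ contributes $-2\varepsilon$ to $N^\ell_j$ for $j=3,4,5,9,10,11$, and nothing elsewhere. The competitors of $N^\ell_3,N^\ell_5,N^\ell_9,N^\ell_{11}$ are $P^\ell_4,P^\ell_5,P^\ell_{10},P^\ell_{11}$, respectively. Each of these shares an edge with $N^\ell_4$ or $N^\ell_{10}$, so it received at most $11$ from $M$.
- The term $\tilde z$ contributes $-\lambda$ to positive faces and nothing to negative faces.

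So every negative face is violated, and strictly more so than any other face on its long edge. This proves the claim.

Write $r^k=x^k-x^*$. The negative faces are edge-disjoint. In any order, the first iteration therefore projects $w-x^*$ orthogonally onto the orthogonal complement of their normals. This removes $A^{\mathsf T}M$, so

$$\|r^1\|\le\|A^{\mathsf T}(\phi+\tilde z)\|\le6\varepsilon.$$

By Lemma 1 and (6.9), all later projections are also onto faces. Thus $r^k=A^{\mathsf T}d^k$, where $d^k=z^*-z^k$. Put $\alpha_k=d^k_{c_0}$. Then $\alpha_1\ge\frac12$, and $\alpha_k\le z^*_{c_0}\le1+\varepsilon^2$ for all $k$.

**Step 4. The error stays in the slow direction.**

Let $\Theta_k^2$ be the sum of the squared step lengths in iteration $k$. Each face is projected at most once, so Lemma 1 gives

$$3\|z^k-z^{k-1}\|^2=\Theta_k^2\le\|r^{k-1}\|^2-\|r^k\|^2.\tag{6.10}$$

During the iteration, $a_c\cdot x$ varies by at most $\beta_c=3\sum_{c'}|z^k_{c'}-z^{k-1}_{c'}|$, where $c'$ runs over $c$ and the faces sharing an edge with it. We have $\|\beta\|\le C\Theta_k$.

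A projected face is settled at some moment of the iteration. An unprojected face has zero multiplier. At the oracle call it was either satisfied, or violated no more than the returned face $c'$ on its long edge, and hence by at most $\beta_{c'}$. So there is a vector $b\ge0$ with $\|b\|\le C\Theta_k$ such that

$$a_c\cdot r^k\le b_c\ \text{ for all faces},\qquad a_c\cdot r^k\ge-b_c\ \text{ if }z^k_c>0.\tag{6.11}$$

Suppose $\alpha_k\ge0$, and put $d'=d^k-(1-\varepsilon)\alpha_k\phi$. Lemma 5 gives $\|d'\|\le C\|r^k\|$. Moreover, $d'_c\ge0$ whenever $z^k_c=0$. For negative faces this is clear. For positive faces it follows from $z_c^*\ge(1-\varepsilon/2)\phi_c$ and $(1-\varepsilon)\alpha_k\le1-\varepsilon/2$. By (6.11),

$$\|r^k\|^2=d'\cdot Ar^k+(1-\varepsilon)\alpha_k\,(A^{\mathsf T}\phi)\cdot r^k\le C\|r^k\|\,(\Theta_k+\varepsilon\alpha_k).$$

Thus $\|r^k\|^2\le C_1(\Theta_k^2+\varepsilon^2\alpha_k^2)$ for an absolute constant $C_1$. With (6.10), this becomes

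$$\|r^k\|^2\le\frac{C_1}{1+C_1}\big(\|r^{k-1}\|^2+\varepsilon^2\alpha_k^2\big).\tag{6.12}$$

Fix $B\ge12$ with $B^2>C_1$. We claim that $\alpha_k>0$ and $\|r^k\|\le B\varepsilon\alpha_k$ for all $k\ge1$. Step 3 gives the case $k=1$. If the claim holds at $k-1$, then (6.10) gives $\alpha_k\ge(1-B\varepsilon)\alpha_{k-1}>0$. By (6.12),

$$\frac{\|r^k\|^2}{\varepsilon^2\alpha_k^2}\le\frac{C_1}{1+C_1}\Big(\frac{B^2}{(1-B\varepsilon)^2}+1\Big)\le B^2,$$

provided $\varepsilon$ is below an absolute constant. This proves the claim.

Finally, for $q\le1/(4B^2\varepsilon^2)$, Cauchy–Schwarz and (6.10) give

$$|\alpha_{k+q}-\alpha_k|\le\sqrt q\,\|r^k\|\le\alpha_k/2.$$

Hence $\alpha_k\ge\frac14\exp(-Ck\varepsilon^2)$. Lemma 5 gives $\|r^k\|\ge\varepsilon\alpha_k/C$, which is the stated bound. ∎

### 6.3 Proof of Theorem 3

The argument uses an error bound in the style of Hoffman (1952) and a determinant estimate of the kind used by Kalai (1983). We first convert cycles into triangles, which avoids a factor of $\log n$ in the exponent.

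Let $\Delta$ be the sum of the step lengths in iteration $k$, and let $\Theta_k^2$ be the sum of their squares. There are $n^{O(n)}$ cycle inequalities, so $\Delta^2\le n^{O(n)}\Theta_k^2$.

Each returned constraint is satisfied just after its projection, and all normals have norm at most $\sqrt n$. So no inequality is violated by more than $\sqrt n\,\Delta$ at $x^{k-1}$, or by more than $2\sqrt n\,\Delta$ at $x^k$. If $z_c^k>0$, then also $a_c\cdot x^k\ge-\sqrt n\,\Delta$.

For $c=(v_0v_q,\ v_0v_1\cdots v_q)$ we have

$$a_c=\sum_{i=2}^q\big(\mathbf 1_{v_0v_i}-\mathbf 1_{v_0v_{i-1}}-\mathbf 1_{v_{i-1}v_i}\big).$$

Let $I$ be the set of triangle normals that arise in this way from the support of $z^k$. Then $w-x^k\in\operatorname{cone}(I)$, and $a\cdot x^k\ge-2n^{3/2}\Delta$ for every $a\in I$.

Let $x'$ be the point nearest to $x^k$ in the cone

$$\{x\in\mathrm{MET}(K_n):\ a\cdot x=0\text{ for all }a\in I\}.$$

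By Carathéodory's theorem, $x^k-x'=U^{\mathsf T}\lambda$ with $\lambda\ge0$ and $Ux'=0$. Here $U$ has $p\le\binom n2$ linearly independent rows, each a triangle normal or the negative of a member of $I$.

If $p\ge1$, the integer matrix $UU^{\mathsf T}$ has determinant at least $1$ and trace $3p$. By the AM–GM inequality, any $p-1$ of its eigenvalues have product at most $3^p$. Its least eigenvalue is therefore at least $3^{-p}$. In all cases,

$$\|x^k-x'\|^2=\lambda\cdot Ux^k\le3^{p/2}\,\|x^k-x'\|\cdot2n^{5/2}\Delta.$$

The KKT conditions show that $x'$ is the projection of $x'+(w-x^k)$ onto $\mathrm{MET}(K_n)$. Projection is nonexpansive, so $\|x'-x^*\|\le\|x'-x^k\|$. Consequently,

$$\|x^k-x^*\|^2\le H\,\Theta_k^2,\qquad H=3^{\binom n2}n^{O(n)}.$$

Lemma 1, applied at the origin, gives $\sum_k\Theta_k^2\le\|w\|^2$. So the iterates, including those within an iteration, converge to $x^*$. Each inactive constraint is eventually always strictly satisfied. It is then forgotten after its next projection and never returns.

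From then on, Lemma 1 applies at $x^*$ and gives $\Theta_k^2\le\|x^{k-1}-x^*\|^2-\|x^k-x^*\|^2$. Hence

$$\|x^k-x^*\|^2\le\frac H{H+1}\,\|x^{k-1}-x^*\|^2.\qquad∎$$
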